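\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\lo}{\underline\sigma}
\newcommand{\hi}{\overline\sigma}
\begin{document}
\sloppy
\begin{center}
{\Large\bf A Critical Volatility Ratio for Nonparametric Estimation of Trend from Independent Paths of Stochastic Differential Equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} We estimate a $\beta$-H\"older trend coefficient, in $L^p$ on a fixed cube, from $N$ independent continuously observed paths. The volatility is an arbitrary adapted process which is bounded and uniformly nondegenerate. For a scalar equation with trend $S(t,x)$ and $p<\infty$, the classical rate $N^{-\beta/(2\beta+2)}$ is attainable if and only if the ratio of the two volatility bounds is less than $1+4(\beta+1)/(p\beta)$. Above this value a power of $N$ is lost. For a trend $S(x)$ in the plane, and in higher dimensions under a Cordes condition on the volatility, we find the exact order of the minimax risk for all $1\le p\le\infty$. Beyond a critical anisotropy of the volatility, its exponent depends on the anisotropy. One estimator, which uses $\beta$ but neither $p$ nor the volatility bounds, attains all the upper bounds.

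\head{Keywords and phrases:} Trend coefficient; Multiplicative stochastic volatility; Minimax rate; Occupation measure; Bellman equation.

\section{Introduction}

Khlifa et al. (2016) considered the equation
\begin{equation}\label{kh}
dX_t=S(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t,\quad X_0=x_0,\quad 0\le t\le T,
\end{equation}
where $W$ is a Wiener process and $Y$ is an adapted process with unspecified dynamics. Prakasa Rao (2024) took up nonparametric estimation of the trend in this model. For one path, a trend $S(x)$ and noise multiplied by $\epsilon\to0$, he obtained the following result.

\head{Theorem 1.1 (Prakasa Rao):} {\it Assume that the equation has a unique strong solution, that $\sigma_1$ grows at most linearly and that $\sigma_2$ is bounded. Let $S$ be bounded with a Lipschitz derivative of order $j+1$, and let $dx_t/dt=S(x_t)$. Then a kernel estimator of $S(x_t)$ has mean square error $O(\epsilon^{4(j+1)/(2j+3)})$, uniformly on compact subsets of $(0,T)$.}
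\medskip

This bound has the form found by Kutoyants (1994) for constant volatility. It suggests that a bounded stochastic volatility costs at most a constant factor. We determine when this is so for estimation of the function $S$ on a region.

One path with small noise reveals $S$ only along a curve. We therefore keep the noise fixed and observe $N$ independent paths, as in Comte and Genon-Catalot (2020), Denis et al. (2021), Marie and Rosier (2023) and Huang (2026). In that literature the volatility is a regular function of the state, and the benchmark rate for a $\beta$-H\"older function of $n$ variables is $N^{-\beta/(2\beta+n)}$.

For an arbitrary adapted volatility this benchmark can fail. Suppose that the volatility in (\ref{kh}) stays in $[\lo,\hi]$, where $0<\lo<\hi$. We prove that the classical rate is attainable in $L^2$ on a square if and only if
$$\hi/\lo<3+2/\beta .$$
Thus the critical ratio for a Lipschitz trend is $5$. Next consider a planar equation with trend $S(x)$, whose instantaneous covariance matrix has eigenvalues in $[\lambda,\kappa\lambda]$. The minimax rate in $L^2$ is then
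$$N^{-\min\left\{\frac{\beta}{2\beta+2},\ \frac{\beta+1}{2\beta+\kappa+1}\right\}},$$
with an extra factor $\sqrt{\log N}$ when the two exponents agree. Section 3 gives the results for all $p$, and for higher dimensions under a Cordes condition. To our knowledge these thresholds and rates are new. In the scalar case we do not determine the exact exponent above the threshold.

The loss occurs because the volatility can steer the paths away from parts of the state space. The expected time spent in a set $\Gamma$ is known to be at least $c|\Gamma|^\gamma$ for some unspecified $\gamma$; see Fabes and Stroock (1984), Evans (1985) and Krylov (2021). We need the best $\gamma$, with no loss at the endpoint and in the presence of a drift. As in Evans (1985) and Lin (1986), this question is tied to the integrability of the Hessian of a supersolution. The planar exponent for the Hessian, $2/(\kappa+1)$, was conjectured by Armstrong et al. (2012) and established by Nascimento and Teixeira (2026). Our Lemma 2.2 is an estimate of that kind for smooth functions. Like their work, it uses a contact inequality at all openings together. It serves here as a tool, and we prove the form that we need.

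The letters $c$ and $C$ denote positive constants which can change between occurrences. Unless stated otherwise, they depend only on the fixed quantities $d,\beta,L,p,T,x_0,U,\cA$ introduced below.

\section{Preliminaries}

On a filtered probability space satisfying the usual conditions, let
\begin{equation}\label{sde}
dX_t=S(Z_t)\,dt+\sigma_t\,dW_t,\quad X_0=x_0\in\R^d,\quad 0\le t\le T.
\end{equation}
Here $W$ is a $d$-dimensional Wiener process, and $\sigma_t$ is a progressively measurable $d\times d$ matrix with $\sigma_t\sigma_t^*\in\cA$. The argument $Z_t\in\R^n$ of the trend and the set $\cA$ are specified by one of the following two conditions. We estimate $S$ on a fixed half-open cube $U\subset\R^n$. For a symmetric matrix $a$, write $a^\circ=a-(\tr a/d)I$ and let $|a|$ be its Frobenius norm.

\head{$(A_1)$} $d=1$, $n=2$, $Z_t=(t,X_t)$, and the closure of $U$ lies in $(0,T)\times\R$. Further $\cA=[\lo^2,\hi^2]$ with $0<\lo<\hi$, and $\kappa=\hi/\lo$.

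\head{$(A_2)$} $d=n\ge2$, $Z_t=X_t$, and, for some $\kappa>1$ and $0<\lambda\le\Lambda$,
$$\cA=\Big\{a:\ \lambda\le\frac{\tr a}d\le\Lambda,\quad \sqrt{d(d-1)}\,|a^\circ|\le\frac{\kappa-1}{\kappa+1}\tr a\Big\}.$$

In both cases we put
$$k=\frac{\kappa-1}{\kappa+1},\qquad \gamma=\frac{\kappa+1}2=\frac1{1-k}.$$
For $d=2$, the last inequality in $(A_2)$ says that the ratio of the eigenvalues of $a$ is at most $\kappa$. So every bounded, uniformly nondegenerate planar volatility is covered. For $d\ge3$ it is the Cordes condition, which is a real restriction. The eigenvalues are at least $(1-k)\lambda$. Hence $\cA$ is always a compact convex set of positive definite matrices.

For $\beta>0$, let $\Theta_\beta(L)$ be the class of functions $S:\R^n\to\R^d$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. A {\it model} is a solution of (\ref{sde}) with $S\in\Theta_\beta(L)$ and $\sigma$ as above. We observe $N$ independent copies of $X$. The minimax risk is
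$$R_N=\inf_{\widetilde S}\ \sup_{\rm models}\ \big(E\|\widetilde S-S\|_{L^p(U)}^p\big)^{1/p},\qquad 1\le p<\infty .$$
For $p=\infty$ the risk is $E\sup_U|\widetilde S-S|$. The occupation measure of a model is
$$\mu(\Gamma)=E\int_0^T1_\Gamma(Z_t)\,dt.$$

Let $\nabla$ denote differentiation in $x$, let $B_r=\{|x|<r\}$, and put
$$\cL u=u_t+\tfrac12\min_{a\in\cA}\tr(a\nabla^2u),\qquad \cC=(-1,6)\times B_4 .$$
We use three classical facts. For the first two see Krylov (1987) and Wang (1992), and for the third see Krylov (1980), Chapter 2.

\head{$(F_1)$} If $f\in C_c^\infty(\cC)$, the equation $\cL u=-f$ has a solution $u\in C^{1,2}(\overline\cC)$ which vanishes for $t=6$ and for $|x|=4$. A solution, and a difference of two solutions, satisfies a linear equation with a measurable coefficient $a(t,x)\in\cA$, so the maximum principle applies. If $\cL u=0$ in a neighbourhood of fixed size of a point, then $|\nabla u|$ at that point is at most $C$ times the supremum of $|u|$ on the neighbourhood.

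\head{$(F_2)$} (Krylov--Safonov inequalities.) Let $v\ge0$ be $C^{1,2}$ in an open set $O$ and satisfy $v_t+\frac12\tr(a\nabla^2v)\le0$, with $a(t,x)\in\cA$ measurable. Let $K_0,K_1\subset O$ be compact. Suppose that each point of $K_0$ is joined to each point of $K_1$ by a path in $O$ on which $t$ strictly increases. Then
$$|K_1\cap\{v>M\min\nolimits_{K_0}v\}|\le CM^{-\theta},\qquad M\ge1 .$$
If $v$ solves the equation, then $\max_{K_1}v\le C\min_{K_0}v$. The constants $C,\theta>0$ depend only on $O,K_0,K_1,\cA$.

\head{$(F_3)$} (Krylov's estimate.) Let $dX_t=b_t\,dt+\sigma_t\,dW_t$ with $|b_t|\le1$ and $\sigma_t\sigma_t^*\in\cA$. Let $\tau$ be the exit time of $(t,X_t)$ from $\cC$. For stopping times $\tau'\le\tau$ and Borel sets $\Gamma\subset\cC$,
$$E\Big[\int_{\tau'}^\tau1_\Gamma(t,X_t)\,dt\,\Big|\,\mathcal F_{\tau'}\Big]\le C|\Gamma|^{1/(d+1)}.$$

Let $\phi$ have compact support in an open cube $D\subset\R^n$. We attach to it two functions $e_1\le e_2$. Under $(A_1)$, we take $\phi(t,x)$ of class $C^{1,2}$, and $e_1,e_2$ are the numbers $\phi_t$ and $c_0\phi_{xx}$ in increasing order, where $c_0=\lo\,\hi/2$. Under $(A_2)$, we take $\phi(x)$ of class $C^2$ and
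$$e_{1}=\frac{\Delta\phi}d-\frac{|(\nabla^2\phi)^\circ|}{\sqrt{d(d-1)}},\qquad e_{2}=\frac{\Delta\phi}d+\frac{|(\nabla^2\phi)^\circ|}{\sqrt{d(d-1)}}.$$

\head{Lemma 2.1:} {\it For every $s>0$, $\ \int_D(s+e_1)_+(s+e_2)_+\ge s^2|D|$.}

\head{Proof:} Under $(A_2)$ this is a theorem of \v Sver\'ak (1992) for $d=2$ and of Faraco and Zhong (2003) for all $d$. Let $G(M)$ be the second elementary symmetric function of the eigenvalues of $M$ if this function and $\tr M$ are both positive, and zero otherwise. Their theorem states that $\int_DG(M+\nabla^2\phi)\ge|D|G(M)$ for every symmetric $M$. Take $M=sI$ and note that $G(sI+\nabla^2\phi)=\binom d2(s+e_1)_+(s+e_2)_+$.

Under $(A_1)$ we use the map of Tso (1985). By scaling and mollification, assume that $s=c_0=1$ and that $\phi$ is smooth. Put $v=\phi+t+x^2/2$ and $\Phi=(v_x,v-xv_x)$. The Jacobian of $\Phi$ has absolute value $|v_tv_{xx}|$.

Fix $(\xi,h)\in\R^2$. The continuous function $t\mapsto\min_x(v(t,x)-\xi x)$ tends to $\pm\infty$ as $t\to\pm\infty$. Take the last $t$ at which it equals $h$, and a minimizing $x$. At this point $\Phi=(\xi,h)$, $v_t\ge0$ and $v_{xx}\ge0$. Thus $\Phi$ maps $P=\{v_t\ge0,v_{xx}\ge0\}$ onto $\R^2$. Outside $D$, it agrees with the area-preserving bijection $\Phi_0=(x,t-x^2/2)$. Therefore $\Phi_0(D)\subset\Phi(P\cap D)$, and the area formula gives $|D|\le\int_{P\cap D}(1+\phi_t)(1+\phi_{xx})$. \hfill$\Box$

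\head{Lemma 2.2:} {\it If $\delta>0$ and $\cL\phi\le\delta$ in $D$, then $|\{\cL\phi\le-1/2\}|\le C|D|\delta^{1/\gamma}$.}

\head{Proof:} At each point there are weights $w_1,w_2\in[c,C]$ such that
\begin{equation}\label{wt}
\cL\phi\ge w_1e_1+w_2e_2,\qquad w_1\le\kappa w_2 .
\end{equation}
Under $(A_1)$, this holds because $\cL\phi=\phi_t+b\,c_0\phi_{xx}$ for some $b\in[1/\kappa,\kappa]$. Under $(A_2)$, the Cauchy--Schwarz inequality for the traceless parts gives $\tr(a\nabla^2\phi)\ge\frac12(\tr a)\{(1+k)e_1+(1-k)e_2\}$ for all $a\in\cA$.

By (\ref{wt}), $e_2\le\delta'+\kappa(-e_1)_+$ with $\delta'=C\delta$. Hence $g=\delta'-e_1$ is nonnegative and $e_2\le\delta'+\kappa g$. Let
$$H(s)=s^2-\frac1{|D|}\int_D(s-g)_+^2 .$$
For $s>\delta'$, apply Lemma 2.1 with $s-\delta'$ in place of $s$. Since $s+\kappa g=2\gamma s-\kappa(s-g)$, we get
$$(s-\delta')^2\le\frac1{|D|}\int_D(s-g)_+(s+\kappa g)=s^2-\gamma sH'(s)+\kappa H(s).$$
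Therefore $(s^{-\kappa/\gamma}H)'\le(2\delta'/\gamma)s^{-\kappa/\gamma}$. Now $\kappa/\gamma=2-1/\gamma>1$ and $H(\delta')\le\delta'^2$. Integration from $\delta'$ gives $H(s)\le Cs^2(\delta'/s)^{1/\gamma}$. As $H(s)\ge s^2|\{g\ge s\}|/|D|$, it follows that
$$|\{g\ge s\}|\le C|D|(\delta'/s)^{1/\gamma}.$$
This bound is trivial for $s\le\delta'$. Finally, (\ref{wt}) shows that $g\ge-e_1\ge c$ wherever $\cL\phi\le-1/2$. \hfill$\Box$
\medskip

The next two lemmas are for the lower bounds. Let $\sigma(t,x)$ be a Borel function with $\sigma\sigma^*\in\cA$ for which $dX_t=\sigma(t,X_t)dW_t$, $X_0=x_0$, has a solution. Denote the underlying probability by $P_0$ and the occupation measure by $\mu_0$.

\head{Lemma 2.3:} {\it Fix $A,\eta>0$. Let $Q_1,\dots,Q_M\subset U$ be disjoint cubes with sides $h_i\le N^{-\eta}$ and $Nh_i^{2\beta}\mu_0(Q_i)\le A$. Then, for $N\ge N_0(\eta)$,
$$R_N^p\ge c(A)\sum_ih_i^{\beta p+n}\quad(p<\infty),\qquad R_N\ge c(A)\max_ih_i^\beta\quad(p=\infty).$$
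The constants $c(A)>0$ and $N_0(\eta)$ do not depend on $\sigma$ or on the cubes.}

\head{Proof:} Let $z_i$ be the lower corner of $Q_i$. Fix a nonzero smooth $\R^d$-valued function $g$ with compact support in $(0,1)^n$. If $g$ is small enough, all the functions
$$S_\omega(z)=\sum_i\omega_ih_i^\beta g((z-z_i)/h_i),\qquad \omega\in\{0,1\}^M,$$
belong to $\Theta_\beta(L)$. Girsanov's theorem gives a model $P_\omega$ with trend $S_\omega$ and volatility $\sigma(t,X_t)$. Under $P_\omega$, $\log(dP_\omega/dP_0)$ is the terminal value of a continuous martingale plus half its bracket, and the bracket is at most $CN^{-2\beta\eta}$. The exponential martingale inequality gives $P_\omega(dP_\omega/dP_0>2)\le1/N$ for $N\ge N_0(\eta)$. Hence $\mu_\omega(Q_i)\le2\mu_0(Q_i)+T/N$.

Let $\omega,\omega'$ differ only in the $i$-th place. The Kullback--Leibler divergence between the two samples is at most $CNh_i^{2\beta}\mu_\omega(Q_i)\le C(A+1)$. So the two error probabilities of any test between them have sum at least $c(A)$. Also $\|S_\omega-S_{\omega'}\|^p_{L^p(Q_i)}=ch_i^{\beta p+n}$. Averaging the risk over $\omega$ and summing over the disjoint cubes gives the first bound. This is Assouad's argument; see Tsybakov (2009), Chapter 2. One such pair gives the second bound. \hfill$\Box$

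\head{Lemma 2.4:} {\it Assume $(A_1)$. There is a rectangle $\Gamma_0\subset U$ with the following property. Let $1/\kappa<\ell<1$ and
$$\vartheta(\ell)=\frac{\kappa\ell-1}{\ell(\kappa-\ell)}.$$
There are numbers $\vartheta<\vartheta(\ell)$, arbitrarily close to $\vartheta(\ell)$, for which one can find $\rho\in(0,1)$ and sets $\Gamma_0\supset\Gamma_1\supset\cdots$ such that:

(a) $\Gamma_l$ is a finite disjoint union of rectangles with sides at least $c\rho^{2l}$, and $|\Gamma_l|=\vartheta^l|\Gamma_0|$;

(b) for each $i$ there is a smooth $\sigma(t,x)\in[\lo,\hi]$, constant outside $\Gamma_0$, such that $\mu_0$ has density at most $C\ell^l$ on $\Gamma_l$ for all $l\le i$.

\noindent The constants $c,C$ do not depend on $\ell,\vartheta,i,l$.}

\head{Proof:} The construction is a staircase laminate, a device due to Faraco (2003). Call a pair of smooth positive functions $(m,q)$ on $\R^2$ admissible if
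$$m_t=c_0q_{xx},\qquad 1/\kappa\le q/m\le\kappa,$$
and $m=q=1$ outside a compact subset of $D=(0,1)^2$. The differential equation holds for $(m,q)=(1+c_0\psi_{xx},1+\psi_t)$ with any $\psi\in C_c^\infty(D)$.

Choose a smooth $1$-periodic $g$ with $\ell-1\le g''<\kappa-1$, such that $g''=\ell-1$ on an interval of length slightly less than $\vartheta_1=(\kappa-1)/(\kappa-\ell)$. This is compatible with $\int_0^1g''=0$. Let $\chi\in C_c^\infty(D)$ take values in $[0,1]$ and equal $1$ on an open set of almost full area. For $\psi=\chi g(Kx)/(c_0K^2)$,
$$(m,q)=(1+\chi g''(Kx),\,1)+O(1/K).$$
For large $K$ this pair is admissible. It equals $(\ell,1)$ exactly on an open set $D_1$ of area close to $\vartheta_1$.

Next choose a smooth $1$-periodic $g_1$ with $\ell-1\le g_1'<\kappa\ell-1$, such that $g_1'=\ell-1$ on an interval of length slightly less than $\vartheta_2=(\kappa\ell-1)/(\ell(\kappa-1))$. Let $\chi_1$ be a similar cutoff for $D_1$, and add $\chi_1g_1(K_1t)/K_1$ to $\psi$. In $D_1$ the pair becomes
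$$(\ell,\,1+\chi_1g_1'(K_1t))+O(1/K_1).$$
For large $K_1$ it is admissible and satisfies $m\le\kappa$. It equals $(\ell,\ell)$ on an open set of area close to $\vartheta_1\vartheta_2=\vartheta(\ell)$. For small $\rho$, this set contains finitely many disjoint rectangles of size $\rho^2\times\rho$ whose total area $\vartheta$ is below $\vartheta(\ell)$ and as close to it as we wish.

The differential equation and the bounds on $q/m$ are invariant under parabolic scaling and under multiplication by a positive constant. In each rectangle, replace $(\ell,\ell)$ by $\ell$ times a scaled copy of the pair, and continue in the same way. Let $\Gamma_l$ be the union of the rectangles of generation $l$. After $i$ generations we have an admissible pair with $m\le\kappa\ell^l$ on $\Gamma_l$ for $l\le i$. A fixed parabolic scaling and translation moves $D$ to a rectangle $\Gamma_0\subset U$. This gives (a).

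Put $\sigma^2=2c_0q/m\in[\lo^2,\hi^2]$. Then $m_t=\frac12(\sigma^2m)_{xx}$, which is the forward equation for the density of $X_t$. At the time $t_1>0$ at which $\Gamma_0$ begins, this density is Gaussian and bounded by a fixed $C$, while $m=1$. By the comparison principle, it is at most $Cm$ for all $t\ge t_1$. This gives (b). \hfill$\Box$
\medskip

We shall use the expansion
\begin{equation}\label{exp}
\log\vartheta(\ell)=\frac2{\kappa-1}\log\ell+O((1-\ell)^2),\qquad \ell\uparrow1 .
\end{equation}

\section{Main Results}

\head{Theorem 3.1:} {\it Assume $(A_1)$ or $(A_2)$. There is $c>0$ such that, for every model and every Borel set $\Gamma\subset U$,
\begin{equation}\label{occ}
\mu(\Gamma)\ge c\,|\Gamma|^{(\kappa+1)/2}.
\end{equation}
The statement is false for every smaller exponent.}
\medskip

We now define the estimator. It combines sequential sampling, as in Galtchouk and Pergamenshchikov (2001), with a bandwidth chosen from the design, as in Ga\"\i ffas (2005).

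Let $h_0$ be the side of $U$, and let $\cD_j$ be the partition of $U$ into half-open cubes of side $h_j=2^{-j}h_0$. The {\it cells} of $Q\in\cD_j$ are the cubes $I\in\cD_{j+J}$ contained in it. Here $J=J(\beta,n)$ is so large that every $\R^d$-valued polynomial $P$ of degree less than $\beta$ oscillates by at most $\frac12\sup_Q|P|$ on each cell. Such a $J$ exists by scaling and the equivalence of norms in finite dimension.

Run the $N$ paths one after another on $[0,NT]$. Integrals with respect to $X$ are taken within the paths and ignore the returns to $x_0$. Let $\nu(I)$ be the total time that $Z$ spends in $I$, and put $v_j=h_j^{-2\beta}$. Call $Q\in\cD_j$ {\it full} if $\nu(I)\ge v_j$ for each of its cells. For a cell $I$ of $Q$, let $\tau_I$ be the first moment at which the time spent in $I$ reaches $v_j$, or $NT$ if there is none. Put
$$\overline S_I=\frac1{v_j}\int_0^{\tau_I}1_I(Z_t)\,dX_t,\qquad \pi_I(P)=\frac1{v_j}\int_0^{\tau_I}1_I(Z_t)P(Z_t)\,dt .$$
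The first integral is a function of the data alone. Indeed, Krylov's estimate bounds the expected time spent within distance $s$ of $\partial I$ by a power of $s$, so the dyadic Riemann sums converge almost surely in every model.

For a full cube $Q$, let $\widehat P_Q$ minimize $\sum_I|\overline S_I-\pi_I(P)|^2$ over polynomials of degree less than $\beta$, the sum being over the cells of $Q$. Let $j_N$ be the largest $j$ with $Nh_j^{2\beta+n}\ge1$. Define $\widehat S_N(z)=\widehat P_Q(z)$, where $Q$ is the smallest full cube of level at most $j_N$ containing $z$. If there is no such cube, put $\widehat S_N(z)=0$. The estimator does not use $p$, $L$ or $\cA$.

With $1/\infty=0$, let
$$r=\frac\beta{2\beta+n},\qquad r'=\frac{\beta+n/p}{2\beta+n(\kappa+1)/2},\qquad \kappa_*=1+\frac2{pr},$$
$$\varphi_N=\begin{cases}N^{-r},&\kappa<\kappa_*,\\ N^{-r}(\log N)^{1/p},&\kappa=\kappa_*,\\ N^{-r'},&\kappa>\kappa_*.\end{cases}$$
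Note that $r-r'$ has the sign of $\kappa-\kappa_*$.

\head{Theorem 3.2:} {\it Assume $(A_1)$ or $(A_2)$, and let $\beta>0$ and $1\le p\le\infty$. For large $N$, the risk of $\widehat S_N$ is at most $C\varphi_N$, uniformly over all models.}

\head{Theorem 3.3:} {\it Assume $(A_1)$, and let $\beta>0$ and $1\le p\le\infty$. Thus $r=\beta/(2\beta+2)$ and $\kappa_*=1+4(\beta+1)/(p\beta)$.

(i) If $\hi/\lo<\kappa_*$, then $cN^{-r}\le R_N\le CN^{-r}$ for large $N$.

(ii) If $\hi/\lo=\kappa_*$, then $N^rR_N\to\infty$ and $N^rR_N=O((\log N)^{1/p})$.

(iii) If $\hi/\lo>\kappa_*$, there is $\eta>0$ such that $R_N\ge N^{-r+\eta}$ for large $N$.}

\head{Theorem 3.4:} {\it Assume $(A_2)$, and let $\beta>0$ and $1\le p\le\infty$. Then $c\varphi_N\le R_N\le C\varphi_N$ for large $N$.}

\head{Remarks 3.1:} The lower bounds use smooth trends and volatilities $\sigma(t,X_t)$, where $\sigma$ is smooth except possibly at one point which is never visited. These models are strong solutions of (\ref{kh}) with $\sigma_1=1$ and $Y=X$. The bounds remain valid if $\sigma$ is disclosed to the statistician. In Theorem 3.3(iii) the function $\sigma$ varies with $N$, while in Theorem 3.4 it is fixed.

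For $d=2$, Theorem 3.4 also holds for the class $\lambda I\le\sigma_t\sigma_t^*\le\kappa\lambda I$ of the Introduction. This class lies in one of type $(A_2)$, and it contains constant multiples of the coefficients used for the lower bound.

For $p=\infty$ the rate in Theorem 3.4 is $N^{-\beta/(2\beta+d\gamma)}$. The dimension $d$ is replaced by $d\gamma$, and the usual logarithm is absent.

\section{Proofs of Theorems}

\head{Proof of Theorem 3.1:} We first work at unit scale with a small drift. Under $(A_1)$, let $K=(2,3)\times B_1$. Under $(A_2)$, let $K=B_1$. Take a nonzero $g\in C_c^\infty(K)$ with $0\le g\le1$. Under $(A_1)$ put $f=g$. Under $(A_2)$ put $f(t,x)=\zeta(t)g(x)$, where $\zeta\in C_c^\infty(1,5)$ takes values in $[0,1]$, equals $1$ on $[2,4]$ and is nonincreasing on $[2,\infty)$.

Let $u$ be given by $(F_1)$. Then $u\ge0$, and $u=0$ for $t\ge5$. We extend $u$ by zero to $t\ge6$. Put
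$$\delta=\min_{|x|\le1}u(0,x).$$
It is positive by $(F_2)$. The constants below do not depend on $g$.

\medskip\noindent{\it Step 1: bounds for $u$.} Consider the shell
$$\Sigma=\{1/2\le t\le5,\ |x|\le3\}\setminus\{t>3/4,\ |x|<2\}.$$
Apply $(F_2)$ in $\cC\setminus([1,5]\times\overline B_1)$, where $f=0$. Take $K_0=\{0\}\times\overline B_1$, and let $K_1$ be the closed $1/8$-neighbourhood of $\Sigma$. Together with the gradient bound in $(F_1)$, this gives
\begin{equation}\label{shell}
u+|\nabla u|\le C\delta\quad\mbox{on }\Sigma .
\end{equation}
By the maximum principle, $u\le C\delta$ outside $[3/4,5]\times\overline B_2$. On that set we apply the first part of $(F_2)$ with $O=\cC$. Hence
\begin{equation}\label{weak}
|\{u>M\delta\}|\le CM^{-\theta},\qquad M\ge1 .
\end{equation}

\noindent{\it Step 2: $\delta\ge c|\{g=1\}|^\gamma$.} Fix a smooth $\chi(t,x)\in[0,1]$ which equals $1$ on $\{t\ge3/4,|x|\le2\}$ and vanishes outside $\{t>1/2,|x|<3\}$. Under $(A_1)$, the function $\phi=\chi u$ has compact support, and (\ref{shell}) gives
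\begin{equation}\label{cut}
\cL\phi\le-g+C\delta .
\end{equation}

Under $(A_2)$ we use a time slice. For $0<h<1/2$, let $w_h(t,x)=(u(t,x)-u(t+h,x))/h$. Since $f$ is nonincreasing in $t$ for $t\ge2$, the maximum principle gives $w_h\ge0$ there. In $(2,7/2)\times B_4$, the function $w_h$ solves a homogeneous linear equation. Fix $y$ with $|y|=5/2$. By $(F_2)$ and (\ref{shell}),
$$\sup_{B_3}w_h(3,\cdot)\le C\int_{9/4}^{5/2}w_h(t,y)\,dt\le\frac Ch\int_{9/4}^{9/4+h}u(t,y)\,dt\le C\delta .$$
So $-u_t(3,\cdot)\le C\delta$ on $B_3$. With (\ref{shell}), this shows that the time-independent function $\phi(x)=\chi(3,x)u(3,x)$ satisfies (\ref{cut}).

If $C\delta\le1/2$ in (\ref{cut}), Lemma 2.2 gives $|\{g=1\}|\le C\delta^{1/\gamma}$. Otherwise the same bound is trivial.

\medskip\noindent{\it Step 3: the drift.} Let $dX_t=b_t\,dt+\sigma_t\,dW_t$, with $|X_0|\le1$, $\sigma_t\sigma_t^*\in\cA$ and $|b_t|\le b_0\le1$. Let $\tau$ be the exit time of $(t,X_t)$ from $\cC$. We claim that, if the constant $b_0$ is small enough,
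\begin{equation}\label{drift}
E\int_0^\tau f(t,X_t)\,dt\ge\delta/2 .
\end{equation}
Divide $u$ and $f$ by $\delta$, so that $\delta=1$. With all functions evaluated at $(t,X_t)$, put
$$F=E\int_0^\tau f\,dt,\qquad G=E\int_0^\tau|\nabla u|\,dt,\qquad A=F+b_0G<\infty .$$
The process $V_t=u(t,X_t)$, $t\le\tau$, is nonnegative, with $V_0\ge1$ and $V_\tau=0$. By It\^o's formula, its drift is at least $-(f+b_0|\nabla u|)$, and $d\langle V\rangle_t\ge c|\nabla u|^2dt$. Hence $EV_{\tau'}\le A$ for all stopping times $\tau'\le\tau$. In particular,
$$A\ge1,\qquad P(\sup\nolimits_tV_t\ge M)\le A/M .$$
Apply $(F_3)$ from the first moment at which $V\ge M$, and use (\ref{weak}). With $\theta'=\theta/(d+1)$, we obtain
\begin{equation}\label{high}
E\int_0^\tau1_{\{V_t>M\}}\,dt\le CAM^{-1-\theta'},\qquad M\ge1 .
\end{equation}

Next take a convex $C^2$ function $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$, $0\le\Psi'\le2M$, and $\Psi''=1$ on $[0,M]$. Since $\Psi(V_\tau)=0\le\Psi(V_0)$, It\^o's formula gives
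\begin{equation}\label{energy}
E\int_0^\tau1_{\{V_t\le M\}}|\nabla u|^2\,dt\le CAM .
\end{equation}
Split $G$ according to whether $V_t\le1$ or $2^j<V_t\le2^{j+1}$, $j\ge0$. By the Cauchy--Schwarz inequality, (\ref{high}), (\ref{energy}) and $A\ge1$,
$$G\le C\sqrt A+CA\sum_{j\ge0}2^{-j\theta'/2}\le C_1A ,$$
where $C_1$ does not depend on $b_0$. If $b_0C_1\le1/2$, then $F\ge A/2\ge1/2$. This proves (\ref{drift}).

Now let $g$ decrease to the indicator of a compact set $\Gamma\subset K$. Steps 2 and 3 give
\begin{equation}\label{loc}
E\int_0^61_\Gamma(Z_t)\,dt\ge c|\Gamma|^\gamma .
\end{equation}
By inner regularity, (\ref{loc}) holds for all Borel sets $\Gamma\subset K$.

\medskip\noindent{\it Step 4: return to the model.} For $X$ as in (\ref{sde}), the process $(X_{t_0+\rho^2t}-y)/\rho$ has drift at most $\rho L$ and covariance in $\cA$. Fix a small $\rho\le b_0/L$. Cover the closure of $U$ by finitely many of the corresponding images of $K$, each with $0<t_0\le T-6\rho^2$. For each of them,
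\begin{equation}\label{supp}
P(|X_{t_0}-y|\le\rho)\ge c .
\end{equation}
To see this, let $y_t$ move linearly from $x_0$ to $y$ during $[0,t_0]$, and put $s_t=(\rho^2-|X_t-y_t|^2)_+$. By It\^o's formula, the drift of $s_t^3$ is at least $c\rho^2s_t-Cs_t^2\ge-Cs_t^3$. So $Es_{t_0}^3\ge e^{-CT}\rho^6$, which gives (\ref{supp}).

Given $\Gamma\subset U$, one set of the cover contains a fixed fraction of its measure. Apply (\ref{loc}) to the corresponding rescaled process, conditionally on the event in (\ref{supp}). This proves (\ref{occ}).

It remains to show that the exponent is the best possible. Under $(A_1)$, Lemma 2.4 gives models with $\mu_0(\Gamma_i)\le C(\vartheta\ell)^i$ and $|\Gamma_i|=c\vartheta^i$. A valid exponent is therefore at least $1+\log\ell/\log\vartheta$. By (\ref{exp}), this can be made arbitrarily close to $\gamma$. Under $(A_2)$, apply (\ref{green}) below to small balls centred at $y$. \hfill$\Box$

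\head{Proof of Theorem 3.2:} For a cell $I$ of $Q\in\cD_j$, let
$$\xi_I=v_j^{-1/2}\int_0^{\tau_I}1_I(Z_t)\sigma_t\,dW_t,\qquad \xi_Q=1+\sum_I|\xi_I| .$$
Since the copies are independent, $\xi_I$ is the terminal value of a continuous martingale on $[0,NT]$. Its bracket is bounded by a constant. So all moments of $\xi_Q$ are bounded, uniformly in $Q$, $N$ and the model.

If $Q$ is full, each $\pi_I$ is a probability measure on $I$, and $\overline S_I=\pi_I(S)+h_j^\beta\xi_I$. The choice of $J$ gives $\sup_Q|P|\le2\max_I|\pi_I(P)|$ for polynomials of degree less than $\beta$. In particular, $\widehat P_Q$ is unique. A Taylor polynomial $P_Q$ of $S$ satisfies $\sup_Q|S-P_Q|\le Ch_j^\beta$. The residual sum of squares of $\widehat P_Q$ is at most that of $P_Q$, so $\max_I|\pi_I(\widehat P_Q-P_Q)|\le Ch_j^\beta\xi_Q$. Therefore
$$\sup\nolimits_Q|\widehat P_Q-S|\le Ch_j^\beta\xi_Q .$$
Let $Q_j(z)$ be the cube of $\cD_j$ containing $z$, and put $\xi_{Q_{-1}(z)}=1$. If the level used at $z$ is $j-1<j_N$, then $Q_j(z)$ is not full. If no level is used, then $Q_0(z)$ is not full and the error is at most $L$. Thus, for finite $p$,
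\begin{equation}\label{err}
|\widehat S_N(z)-S(z)|^p\le Ch_{j_N}^{\beta p}\xi_{Q_{j_N}(z)}^p+C\sum_{j=0}^{j_N}h_j^{\beta p}\xi^p_{Q_{j-1}(z)}1_{\{Q_j(z)\ \rm not\ full\}} .
\end{equation}

We next estimate $b_j=\sum_{Q\in\cD_j}P(Q\mbox{ not full})^{1/2}$. The variable $\nu(I)$ is a sum of $N$ independent variables with values in $[0,T]$, and its mean is $N\mu(I)$. If $N\mu(I)\ge2v_j$, Chernoff's inequality gives $P(\nu(I)<v_j)\le e^{-N\mu(I)/(8T)}$. Since $v_j\ge v_0$, we have in all cases
$$P(\nu(I)<v_j)^{1/2}\le Ce^{-2c_1N\mu(I)/v_j}$$
for a constant $c_1>0$. Put $x_j=Nh_j^{2\beta+n\gamma}$. Theorem 3.1, applied to one cell, gives $N\mu(I)/v_j\ge cx_j$.

Let $M(s)$ be the number of cells $I\in\cD_{j+J}$ with $\mu(I)\le s$. Theorem 3.1, applied to their union, gives $sM(s)\ge c(M(s)h_j^n)^\gamma$. Hence $M(s)\le C(s/h_j^{n\gamma})^{1/(\gamma-1)}$, and
$$\sum_Ie^{-c_1N\mu(I)/v_j}=\int_0^\infty M\Big(\frac{v_js}{c_1N}\Big)e^{-s}\,ds\le Cx_j^{-1/(\gamma-1)} .$$
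Combining these estimates, we get
\begin{equation}\label{bj}
b_j\le Cx_j^{-1/(\gamma-1)}e^{-cx_j}.
\end{equation}

Integrate (\ref{err}) over $U$ and use the Cauchy--Schwarz inequality. Since $h_j^{\beta p+n}=(x_j/N)^{pr'}$, we find
$$E\|\widehat S_N-S\|_{L^p(U)}^p\le CN^{-pr}+CN^{-pr'}\sum_{j=0}^{j_N}x_j^{\alpha}e^{-cx_j},\qquad \alpha=pr'-\frac1{\gamma-1}.$$
The $x_j$ decrease geometrically, and $\alpha$ has the sign of $\kappa-\kappa_*$. If $\alpha>0$, the sum is bounded and $r'<r$. If $\alpha=0$, it is $O(\log N)$ and $r'=r$. If $\alpha<0$, it is at most $Cx_{j_N}^\alpha$. As $x_{j_N}$ has the order of $h_{j_N}^{n(\gamma-1)}$, the second term is then at most $Ch_{j_N}^{\beta p}\le CN^{-pr}$. This proves the theorem for finite $p$.

For the uniform norm, let $r_\infty=\beta/(2\beta+n\gamma)<r$. Use (\ref{err}) with a large finite $p$, and bound each maximum over cubes by a sum. By (\ref{bj}),
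$$E\sup_U|\widehat S_N-S|^p\le Ch_{j_N}^{\beta p-n}+CN^{-pr_\infty}\sum_jx_j^{pr_\infty-1/(\gamma-1)}e^{-cx_j}.$$
If $p$ is large enough, both terms are $O(N^{-pr_\infty})$. Jensen's inequality completes the proof. \hfill$\Box$

\head{Proof of Theorem 3.3:} The upper bounds follow from Theorem 3.2.

(i) Take a constant volatility. Then $\mu_0$ has a bounded density on a fixed subcube of $U$. Pack it with cubes of side $N^{-1/(2\beta+n)}$. Lemma 2.3 gives $R_N\ge cN^{-r}$.

(ii) Here $p$ is finite and $pr=2/(\kappa-1)$. Let $\ell$ be close to $1$. By (\ref{exp}), we can choose $\vartheta$ in Lemma 2.4 so that
$$\vartheta\ell^{-pr}\ge1-C(1-\ell)^2,\qquad 1-\vartheta\ge c(1-\ell).$$
Fix the volatility given by that lemma for $i=\lfloor(1-\ell)^{-2}\rfloor$. For large $N$ and each $l<i$, the set $\Gamma_l\setminus\Gamma_{l+1}$ contains disjoint squares of side $(N\ell^l)^{-1/(2\beta+2)}$ which fill at least half of its area. These squares satisfy the conditions of Lemma 2.3, with $A$ independent of $\ell$. Hence
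$$\liminf_{N\to\infty}N^{pr}R_N^p\ge c(1-\vartheta)\sum_{l<i}(\vartheta\ell^{-pr})^l\ge\frac c{1-\ell}.$$
The last constant does not depend on $\ell$. Let $\ell\uparrow1$.

(iii) First let $p$ be finite, so that $pr>2/(\kappa-1)$. By (\ref{exp}), we can fix $\ell,\vartheta,\rho$ in Lemma 2.4 with $\vartheta\ell^{-pr}>1$. Take
$$i=\lfloor\eta_1\log N\rfloor,\qquad h=(N\ell^i)^{-1/(2\beta+2)}.$$
If $\eta_1>0$ is small enough, then $h\le N^{-1/(4\beta+4)}$ and $h=o(\rho^{2i})$. So, for large $N$, disjoint squares of side $h$ inside $\Gamma_i$ fill at least half of its area. Each of them satisfies $Nh^{2\beta}\mu_0(Q)\le C$. Lemma 2.3 gives
$$R_N^p\ge c\vartheta^ih^{\beta p}=cN^{-pr}(\vartheta\ell^{-pr})^i,$$
and the last factor grows like a positive power of $N$. For $p=\infty$, the same construction with any fixed $\ell$ and $\vartheta$ gives $R_N\ge ch^\beta=cN^{-r}\ell^{-ir}$. \hfill$\Box$

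\head{Proof of Theorem 3.4:} Only the lower bound remains. If $\kappa<\kappa_*$, the proof of Theorem 3.3(i) applies, with a subcube at a positive distance from $x_0$.

For the other cases, fix an interior point $y\ne x_0$ of $U$ and put $e=(x-y)/|x-y|$. We use the radial coefficient of Gilbarg and Serrin (1956),
$$a(x)=\lambda\Big\{(1-k)ee^*+\Big(1+\frac k{d-1}\Big)(I-ee^*)\Big\},\qquad a(y)=\lambda I,\qquad \sigma=a^{1/2}.$$
For $x\ne y$ we have $\tr a=\lambda d$ and $|a^\circ|^2=\lambda^2k^2d/(d-1)$, so $a\in\cA$. By It\^o's formula, when the trend is zero, $|X_t-y|$ is a constant multiple of a Bessel process of dimension $d/(1-k)=d\gamma>2$. Thus $y$ is never reached, and the solution is defined for all time.

Put $R=|x_0-y|$. For a Borel set $\Gamma\subset y+B_{R/2}$, let $w(x)=E_x\int_0^\infty1_\Gamma(X_t)\,dt$. Below its starting point, the Green function of the Bessel process is proportional to $s^{d\gamma-1}$. By rotational invariance, the mean of $w$ over the sphere $|x-y|=R$ is therefore $C\int_\Gamma|x-y|^{d\gamma-d}dx$. The function $w$ is a bounded nonnegative solution of $\tr(a\nabla^2w)=0$ in $|x-y|>R/2$, where $a$ is smooth. Since the sphere is connected, Harnack's inequality gives
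\begin{equation}\label{green}
\mu_0(\Gamma)\le w(x_0)\le C\int_\Gamma|x-y|^{d(\gamma-1)}\,dx .
\end{equation}

Let $h_*=N^{-1/(2\beta+d\gamma)}$. The cube $Q$ of side $h_*$ centred at $y$ satisfies $Nh_*^{2\beta}\mu_0(Q)\le C$. Lemma 2.3 gives $R_N\ge ch_*^{\beta+d/p}=cN^{-r'}$. This settles the case $\kappa>\kappa_*$, which includes $p=\infty$.

Finally let $\kappa=\kappa_*$, so that $pr(\gamma-1)=1$. Fix a small $s_0>0$. For each dyadic number $s=2^{-j}\in[h_*,s_0]$, put
$$h(s)=(Ns^{d(\gamma-1)})^{-1/(2\beta+d)}\le h_*\le s .$$
The shell $\{s\le|x-y|_\infty<2s\}$ contains at least $c(s/h(s))^d$ disjoint cubes of side $h(s)$. By (\ref{green}), each satisfies $Nh(s)^{2\beta}\mu_0(Q)\le C$. Their contribution to the sum in Lemma 2.3 is at least $cs^dh(s)^{\beta p}=cN^{-pr}$. There are at least $c\log N$ such shells, and they are disjoint. Hence $R_N^p\ge cN^{-pr}\log N$. \hfill$\Box$

\head{Remarks 4.1:} No threshold occurs for a scalar trend $S(x)$ which does not depend on time, the form of trend in Theorem 1.1. Let $\lo\le\sigma_t\le\hi$, let $U$ be a bounded interval, and let $\mathsf L^y$ be the local time of $X$ at $y\in U$ up to time $T$. For $y\ge x_0$, put $\Psi(x)=(1-e^{-K(x-y)})_+$ with $K=2L/\lo^2$. The It\^o--Tanaka formula and the argument for (\ref{supp}) give
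$$\tfrac K2E\mathsf L^y\ge E\Psi(X_T)\ge c .$$
The case $y<x_0$ is symmetric. By the occupation formula, $\mu(\Gamma)\ge c|\Gamma|$ for $\Gamma\subset U$. The proof of Theorem 3.2 then applies with $n=1$ and any $\gamma>1$. It gives the classical rate $N^{-\beta/(2\beta+1)}$ for every finite $p$, whatever the value of $\hi/\lo$.

\head{References}
\begin{description}
\item Armstrong, S.N., Silvestre, L. and Smart, C.K. (2012) Partial regularity of solutions of fully nonlinear, uniformly elliptic equations, {\it Comm. Pure Appl. Math.}, {\bf 65}, 1169--1184.
\item Comte, F. and Genon-Catalot, V. (2020) Nonparametric drift estimation for i.i.d. paths of stochastic differential equations, {\it Ann. Statist.}, {\bf 48}, 3336--3365.
\item Denis, C., Dion-Blanc, C. and Martinez, M. (2021) A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation, {\it Bernoulli}, {\bf 27}, 2675--2713.
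\item Evans, L.C. (1985) Some estimates for nondivergence structure, second order elliptic equations, {\it Trans. Amer. Math. Soc.}, {\bf 287}, 701--712.
\item Fabes, E.B. and Stroock, D.W. (1984) The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, {\it Duke Math. J.}, {\bf 51}, 997--1016.
\item Faraco, D. (2003) Milton's conjecture on the regularity of solutions to isotropic equations, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, {\bf 20}, 889--909.
\item Faraco, D. and Zhong, X. (2003) Quasiconvex functions and Hessian equations, {\it Arch. Ration. Mech. Anal.}, {\bf 168}, 245--252.
\item Ga\"\i ffas, S. (2005) Convergence rates for pointwise curve estimation with a degenerate design, {\it Math. Methods Statist.}, {\bf 14}, 1--27.
\item Galtchouk, L. and Pergamenshchikov, S. (2001) Sequential nonparametric adaptive estimation of the drift coefficient in diffusion processes, {\it Math. Methods Statist.}, {\bf 10}, 316--330.
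\item Gilbarg, D. and Serrin, J. (1956) On isolated singularities of solutions of second order elliptic differential equations, {\it J. Analyse Math.}, {\bf 4}, 309--340.
\item Huang, Y. (2026) Nonparametric drift estimation for multidimensional stochastic differential equations under censoring, arXiv:2607.24088.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K. and Zili, M. (2016) Drift parameter estimation in stochastic differential equation with multiplicative stochastic volatility, {\it Modern Stochastics: Theory and Applications}, {\bf 3}, 269--285.
\item Krylov, N.V. (1980) {\it Controlled Diffusion Processes}, Springer, New York.
\item Krylov, N.V. (1987) {\it Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, Dordrecht.
\item Krylov, N.V. (2021) On stochastic equations with drift in $L_d$, {\it Ann. Probab.}, {\bf 49}, 2371--2398.
\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
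\item Lin, F.-H. (1986) Second derivative $L^p$-estimates for elliptic equations of nondivergent type, {\it Proc. Amer. Math. Soc.}, {\bf 96}, 447--451.
\item Marie, N. and Rosier, A. (2023) Nadaraya--Watson estimator for i.i.d. paths of diffusion processes, {\it Scand. J. Statist.}, {\bf 50}, 589--637.
\item Nascimento, T.M. and Teixeira, E.V. (2026) Sharp Hessian integrability for fully nonlinear elliptic supersolutions in low dimensions, arXiv:2609.06817.
\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of trend for stochastic differential equations driven by multiplicative stochastic volatility, arXiv preprint, November 2024.
\item \v Sver\'ak, V. (1992) New examples of quasiconvex functions, {\it Arch. Ration. Mech. Anal.}, {\bf 119}, 293--300.
\item Tso, K. (1985) On an Aleksandrov--Bakel'man type maximum principle for second-order parabolic equations, {\it Comm. Partial Differential Equations}, {\bf 10}, 543--553.
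\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.
\item Wang, L. (1992) On the regularity theory of fully nonlinear parabolic equations I, II, {\it Comm. Pure Appl. Math.}, {\bf 45}, 27--76 and 141--178.
\end{description}
\end{document}
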